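# Correlation Clustering by Following the Leader

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every edge of a complete graph is labeled $+$ or $-$, and we wish to partition the vertices so as to contradict as few labels as possible. The main theorem of Bansal, Blum and Chawla (2004) is that a deterministic polynomial-time algorithm comes within a constant factor of the optimum. We give a self-contained proof of about fifteen lines. The algorithm erases inconsistent triangles greedily, lets each vertex name its neighbor of largest degree as its leader, and groups the vertices that name the same leader. The analysis is a single count, with no clean clusters, probability, linear programming or pivoting. It gives a factor of 9, in place of the original 17429, and one more observation gives 7, which is tight for the algorithm.

**Keywords:** correlation clustering, approximation algorithm, triangle packing

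## 1. Introduction

Imagine that a fallible judge has examined every pair of $n$ items and declared it "similar" ($+$) or "different" ($-$). You must sort the items into groups, as many as you like, overruling the judge as seldom as you can. This is the problem of *minimizing disagreements* in correlation clustering. Bansal, Blum and Chawla (2004) showed that it is NP-hard, and the guarantee for their main algorithm (their Theorem 13) is the following.

> *There is a deterministic polynomial-time algorithm that, on every complete graph with $\{+,-\}$ labels, makes at most $9\cdot 44^2+5=17429$ times the optimal number of disagreements.*

We prove this statement with 9, and then 7, as the constant. Their approximation scheme for maximizing agreements is a separate result, which we do not treat.

To see where the algorithm comes from, suppose the judge is never wrong. Then an item and its $+$ neighbors form exactly one group. If we number the items and ask each for the smallest number among itself and its $+$ neighbors, two items answer alike precisely when they belong together. We show that this naive rule tolerates errors after two precautions: erase inconsistent triangles first, and number the items by decreasing degree.

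**Relation to earlier proofs:** The original proof turns an optimal clustering into one made of "clean" clusters and singletons, shows that a removal-and-addition procedure finds the clean clusters, and charges the mistakes among them to a fractional packing of triangles. Charikar, Guruswami and Wirth (2005) obtained a factor of 4 by rounding a linear program. Much more elaborate methods now give factors below 1.5 (Cao et al., 2024; García-Soriano and Schohn, 2026). Our concern here is the proof and not the factor.

The shortest proofs we know of use *pivoting*: choose a vertex, cut it out together with its $+$ neighbors, and recurse. Ailon, Charikar and Newman (2008) showed that random pivots give a factor of 3 in expectation, by turning the probabilities of events in the recursion into a fractional triangle packing. The deterministic theorem takes more work. Van Zuylen and Williamson (2009) solve a linear program to give each edge a budget, and show by averaging that every remaining subgraph has a pivot whose mistakes are paid for by the budget it removes. Veldt (2022) avoids the linear program. He takes a maximal set of edge-disjoint inconsistent triangles, flips their labels, and verifies the hypotheses of the van Zuylen–Williamson pivoting theorem, for a factor of 6. Adriaens and Tatti (2026) sharpen this approach.

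The closest work is that of Balmaseda, Xu, Cao and Veldt (2024) on *cluster deletion*, the variant in which no cluster may contain a $-$ edge. They delete the edges of a maximal packing and then repeatedly pivot on a vertex of maximum degree in the remaining graph. Their Lemma 3.1 bounds the edges cut in each round by comparing the pivot's degree with those of its neighbors. That lemma could also be applied after our first step, to give a pivoting algorithm with factor 7.

We borrow the triangle lower bound from Bansal et al., the maximal packing from Veldt, and the idea of comparing degrees from Balmaseda et al. Labeling a set by its first element in a common order is the min-hash idea (Broder, 1997), and electing high-degree vertices as cluster heads is an old networking heuristic (Gerla and Tsai, 1995). What is new, to our knowledge, is that the pivoting can be dropped altogether. Degrees are computed once and all vertices choose simultaneously. The proof therefore has no sequence of subgraphs to follow, no budgets, no search for a good pivot and nothing to derandomize. It rests on the fact that $|X|\le|Y|$ implies $|X\setminus Y|\le|Y\setminus X|$.

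**Organization of this paper:** Section 2 fixes notation. Section 3 contains the algorithm and the entire proof. Section 4, which is not needed for the main theorem, finds the exact ratio of the algorithm. Section 5 concludes.

## 2. Notation and Definitions

The input is a complete graph on $n$ vertices, each edge of which is *positive* ($+$) or *negative* ($-$). A *clustering* is a partition of the vertices. Its *mistakes*, or disagreements, are the positive edges between clusters and the negative edges inside clusters. We write $m_{\mathrm{OPT}}$ for the least number of mistakes of any clustering, and $m_A$ for the number made by our algorithm.

As in Bansal et al., a triangle is *erroneous* if exactly one of its edges is negative. The algorithm marks some edges as *erased*, and we call the others *surviving*. Mistakes are always counted over all edges, erased or not, using the original labels.

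## 3. A Constant Factor Approximation by Following the Leader

The plan is to erase only $O(m_{\mathrm{OPT}})$ edges, and then to bound the mistakes on surviving edges by twice the number of erased ones.

**Algorithm Leader:**

1. While some erroneous triangle has three surviving edges, erase all three.
2. For each vertex $x$, let $N(x)$ consist of $x$ and the vertices joined to $x$ by a surviving positive edge. Rename the vertices $1,\dots,n$ so that $|N(1)|\ge|N(2)|\ge\dots\ge|N(n)|$.
3. Call $\ell(x)=\min N(x)$ the *leader* of $x$. Put two vertices in the same cluster if and only if they have the same leader.

Step 1 needs one pass over all triples, so the running time is $O(n^3)$. A leader need not belong to the cluster of its followers. We will use freely that $y\in N(x)$ if and only if $x\in N(y)$.

Let $t$ be the number of triangles chosen in Step 1, so that $3t$ edges are erased.

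LEMMA 1. $t\le m_{\mathrm{OPT}}$.

*Proof:* A clustering that is correct on both positive edges of an erroneous triangle has all three vertices in one cluster, and so errs on the negative edge. Thus every clustering has a mistake in each of the $t$ triangles, and these are edge-disjoint. □

LEMMA 2. *If $z\in N(\ell(x))\setminus N(x)$, then $(x,z)$ is an erased edge.*

*Proof:* The hypothesis gives $\ell(x)\ne x$, and $z$ differs from $x$ and $\ell(x)$ because both lie in $N(x)$. So $(x,\ell(x))$ and $(\ell(x),z)$ are surviving positive edges. If $(x,z)$ survived, it would be negative, as $z\notin N(x)$, and Step 1 would not have ended. □

THEOREM 3. $m_A\le 9\,m_{\mathrm{OPT}}$.

*Proof:* If a negative edge $(x,z)$ is a mistake, then $z\in N(\ell(z))=N(\ell(x))$ and $z\notin N(x)$, so the edge is erased by Lemma 2.

Every surviving mistake is therefore a positive edge $(x,y)$ with, say, $\ell(x)<\ell(y)$. Since $\ell(y)$ is the least element of $N(y)$, we have $\ell(x)\notin N(y)$. Hence $y\in N(x)\setminus N(\ell(x))$, and the number of surviving mistakes is at most

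$$\sum_x \big|N(x)\setminus N(\ell(x))\big|\;\le\;\sum_x \big|N(\ell(x))\setminus N(x)\big|\;\le\;2\cdot 3t. \tag{1}$$

The first inequality holds term by term, because $\ell(x)\le x$ and so $|N(x)|\le|N(\ell(x))|$. The second is Lemma 2, since each erased edge has two ends. Adding the $3t$ erased edges themselves and using Lemma 1, we get $m_A\le 9t\le 9\,m_{\mathrm{OPT}}$. □

This completes the proof of the theorem of Bansal, Blum and Chawla.

## 4. Extensions

### A sharper count

Lemma 2 uses only that every erroneous triangle has an erased edge. We state the sharper bound in that generality.

THEOREM 4. *Suppose that $p$ positive and $q$ negative edges are erased, including at least one edge of every erroneous triangle. Then Steps 2 and 3 make at most $2p+3q$ mistakes. In particular, Algorithm Leader has $m_A\le 7\,m_{\mathrm{OPT}}$.*

*Proof:* Say that $x$ *charges* the edge $(x,z)$ if $z\in N(\ell(x))\setminus N(x)$. Only erased edges are charged, and by the first inequality of (1) there are at least as many charges as surviving mistakes. Give one further charge to each erased edge that is itself a mistake. The total charge now bounds the number of all mistakes, and each erased edge carries at most 3.

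If both $x$ and $z$ charge $(x,z)$, then $\ell(x)\in N(z)$ and $\ell(z)\in N(x)$. Thus $\ell(z)\le\ell(x)\le\ell(z)$, and the edge lies inside a cluster. A positive edge charged from both ends is therefore not a mistake, so each erased positive edge carries at most 2. This gives $2p+3q$. In Algorithm Leader, $p=2t$ and $q=t$, and Lemma 1 finishes the proof. □

### Two examples

*The factor 7 is tight.* Take $k$ disjoint triples $\{a_i,b_i,c_i\}$, with the edges $(a_i,b_i)$ negative and all other edges of the graph positive. A single cluster makes $k$ mistakes. Step 1 may erase exactly these $k$ triangles, so $m_{\mathrm{OPT}}=k$. All sets $N(x)$ then have equal size, so $c_1$ may be numbered first. Its followers are all the vertices except $a_1$ and $b_1$. This cluster contains $k-1$ negative edges, and $2(3k-2)$ positive edges leave it. Hence $m_A\ge 7k-5$.

*The numbering matters.* Take vertices $v$ and $a_i,b_i,c_i$ for $1\le i\le k$, with only the edges $(v,a_i)$ negative. Again a single cluster makes $k$ mistakes. Step 1 may erase exactly the triangles $\{v,a_i,b_i\}$. If we ignored degrees and numbered $v$ first, then $\{v,c_1,\dots,c_k\}$ would be a cluster, and more than $2k^2$ positive edges would leave it.

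## 5. Conclusions

Once erroneous triangles have been erased, a vertex can be clustered by looking only at its neighbors' degrees. The leader's neighborhood is at least as large as the vertex's own, so the vertex has no more neighbors outside that neighborhood than non-neighbors inside it. Each of those non-neighbors is the end of an erased edge. This is all that a deterministic constant-factor approximation requires.

We do not know whether a rule of this one-step kind, with an equally short analysis, can match the factor of 3 achieved by pivoting.
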